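\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\p}{\partial}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CR}{\mathcal{CR}}
\newcommand{\ER}{\mathcal{ER}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\pfof}[1]{\noindent{\bf Proof of Theorem \ref{#1}:} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

\title{Comparative Risk Taking in Optimal Investment with Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Black--Scholes market, a more risk-averse maximizer of terminal utility
holds less of the risky assets. We show that this ranking fails in the model
of Jian, Li and Yi, where a manager may stop early, payoffs are discounted and
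zero wealth has positive utility. Take two managers with utilities
$(x+K_i)^{\gamma_i}$ and a common discount rate, in the parameter range where
they invest at all. The first holds at least as much as the second, at every
wealth and horizon where both invest, if and only if $\gamma_1=\gamma_2$ and
$K_1\ge K_2$. For a general class of utilities, when neither manager stops
early at positive wealth, the exact condition is the Arrow--Pratt order
together with $U_1/U_1(0)\le U_2/U_2(0)$. We also treat long horizons. If the
utilities grow like different powers, both fast enough to outweigh
discounting, then the portfolios cross exactly once at every large horizon, and
we find the asymptotics of the crossing point. If discounting dominates and
the more risk-averse manager also has the larger ratio $U(0)/U'(0)$, then in
the long-horizon limit he holds strictly more at every wealth at which he
invests.

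\medskip
\noindent{\bf MSC Classification (2020):} 35R35; 60G40; 91G10; 93E20.
\end{abstract}

\section{Introduction}

A basic property of the Arrow--Pratt measure of risk aversion is that it ranks
portfolios. In one period with one risky asset, the more risk-averse of two
equally wealthy investors buys less of that asset (see Pratt (1964)). Xia
(2011) proved the continuous-time version for utility of terminal wealth in a
log-normal market: the ranking holds at every wealth and every horizon.
K\"allblad-Zariphopoulou (2017) gave another proof, based on Black's equation
for the risk tolerance, and related monotonicity properties were obtained by
Borell (2007).

When the investor also chooses the time at which he leaves the market, the
problem mixes control and stopping. Its duality theory goes back to
Karatzas-Wang (2000); see also Choi-Koo-Kwak (2004). Jian-Li-Yi (2014)
considered a manager who receives his wealth plus a salary $K$ on stopping,
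and studied the free boundary for power utility in finite horizon.
Guan-Li-Xu-Yi (2017) treated an option-type payoff, and Ma-Xing-Zheng (2019)
obtained asymptotics of the free boundary for a class of utilities with a
wealth floor. It is known that a more risk-averse agent stops no later in
certain pure stopping problems (see B\"auerle-Popp (2018)), and that a
bankruptcy payoff changes the risk aversion of the value function in perpetual
consumption problems (see Presman-Sethi (1991)). To our knowledge, the
analogue of Xia's theorem has not been examined in the presence of stopping.

This paper asks when one manager in the model of Jian-Li-Yi (2014) is
\emph{bolder} than another, in the sense that he holds at least as much of the
risky assets at every wealth and horizon where both invest. There are two
obstacles to the usual comparison argument. Firstly, the portfolio does not
vanish at the edge of the continuation region. Its limit at zero wealth is
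inversely proportional to the marginal value of wealth, and this can work
against the Arrow--Pratt order. Secondly, that marginal value is part of the
unknown solution, so the boundary data cannot be read off from the utility.

We answer the question completely for the power utilities of Jian-Li-Yi
(2014), in the whole range of parameters where the managers invest. A larger
salary makes a manager bolder, and managers with different exponents are never
comparable (Theorem \ref{th:power}). For the general utilities of Section 2,
normalized by $U_i(0)=1$, we obtain the following results. If neither manager
stops early at positive wealth, then manager 1 is bolder exactly when he is
less risk averse and $U_1\le U_2$ (Theorem \ref{th:order}). If instead
$U_2<U_1$ at positive wealth, then manager 2 holds strictly more near zero
wealth, at every horizon at which both invest at all wealth levels (Theorem
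\ref{th:rev}). Theorems \ref{th:cross} and \ref{th:longcross} give conditions
under which the portfolios cross exactly once. Theorem \ref{th:full} gives
conditions under which the classical ranking is reversed, in the long-horizon
limit, wherever both managers invest.

Necessity in Theorem \ref{th:order} comes from an identity along the
indifference curves of one manager. Sufficiency comes from counting sign
changes of affine combinations of the two value functions. The counting
principle is Sturm's (see Matano (1982), Angenent (1988) and, for a
probabilistic treatment, Evans-Williams (1999)), and K\"allblad-Zariphopoulou
(2017) used it to study the shape of a single risk tolerance function. We
apply it along the optimal wealth processes, so that no regularity is needed
at the corner where zero wealth meets maturity.

Section 2 sets up the model, and Section 3 collects what we need from duality.
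Section 4 characterizes the order between portfolios. Section 5 proves the
reversal near zero wealth and the single crossing. Section 6 deals with long
horizons. Section 7 returns to power utility and interprets the results, and
Section 8 lists what remains open.

\section{Model Formulation}

\subsection{The managers' problem}

The market has an interest rate $r\ge0$ and $n$ risky assets, with a constant
vector $\mu\ne0$ of excess returns and a constant invertible volatility matrix
$\sigma$. The filtration is generated by an $n$-dimensional Brownian motion
$W$. Put
$$
\Sigma=\sigma\sigma',\qquad a^2=\mu'\Sigma^{-1}\mu,\qquad \theta=a^2/2 .
$$
If $\pi_s$ is the vector of amounts held in the risky assets, wealth satisfies
$$
dX_s=(rX_s+\mu'\pi_s)\,ds+\pi_s'\sigma\,dW_s,\qquad X_0=x .
$$
A strategy is admissible if it is progressively measurable, almost surely
square integrable in time, and keeps $X\ge0$. Since the horizon will vary,
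\emph{$t$ always denotes the time remaining to maturity}. For a discount rate
$\beta>0$, the value function is
\begin{equation}\label{V}
V(x,t)=\sup_{\pi,\ \tau\le t}\E\big[e^{-\beta\tau}U(X_\tau)\big],
\end{equation}
where $\tau$ ranges over stopping times. Every utility in this paper satisfies
\begin{equation}\label{A}
U\in C^\infty[0,\infty),\quad U'>0>U'',\quad U(0)=1,\quad U(\infty)=\infty,
\quad -\frac{U'(x)}{U''(x)}\le M(1+x)
\end{equation}
for some $M$. Given $U(0)>0$, the condition $U(0)=1$ is a normalization,
because multiplying $U$ by a positive constant changes no decision. The model
of Jian-Li-Yi (2014) is the case $\beta=r$ and $U(x)=(1+x/K)^\gamma$.

\subsection{HJB equation}

The continuation region is $\CR_x=\{(x,t):V(x,t)>U(x)\}$. In this region
define the risk tolerance $R=-\p_xV/\p_{xx}V$, and write
$R(x,0)=-U'(x)/U''(x)$. As we verify in Section 3, the optimal portfolio in
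$\CR_x$ is
\begin{equation}\label{pi}
\pi^*=\Sigma^{-1}\mu\,R(x,t),
\end{equation}
and the HJB equation there can be written as
\begin{equation}\label{HJB}
\p_tJ=(\theta R+rx)\,\p_xJ,\qquad\text{where } J(x,t)=e^{\beta t}V(x,t).
\end{equation}
Define the \emph{critical horizon}
$$
t^*=\inf\{t>0: V(x,t)>U(x)\text{ for all }x>0\}\in[0,\infty].
$$
Since $V$ is nondecreasing in $t$, the manager invests at every positive wealth
when $t>t^*$.

We compare two managers, indexed by $i=1,2$. They have the same $\beta$, except
where Theorem \ref{th:rev} allows otherwise. Manager 2 is \emph{more risk
averse} if $R_2(\cdot,0)\le R_1(\cdot,0)$, that is, if $U_2$ is a concave
function of $U_1$. Manager 1 is \emph{bolder} if $R_1\ge R_2$ on the
intersection of the two continuation regions. By \eqref{pi}, this compares the
sizes of their positions in each risky asset.

\section{Dual transformation}

The duality in this section is standard (see Karatzas-Wang (2000) and
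Guan-Li-Xu-Yi (2017)). We include proofs because we need it under \eqref{A},
together with the boundary behaviour of $R$. The letter $C$ denotes a positive
constant that may change from line to line.

Let $y_0=U'(0)$. Let $I$ be the inverse of $U'$ on $(0,y_0]$, with $I=0$ on
$[y_0,\infty)$. The function $\varphi(y)=\max_{x\ge0}(U(x)-xy)$ is convex and
$C^1$, with $\varphi'=-I$ and $\varphi=1$ on $[y_0,\infty)$. Put
$$
\xi_s=\exp\big(-(r+\theta)s-(\sigma^{-1}\mu)'W_s\big),\qquad
Y_s=ye^{\beta s}\xi_s,\qquad
\cL=\theta y^2\p_{yy}+(\beta-r)y\p_y-\beta .
$$
At $y=U'(x)$ with $x>0$ we have $\varphi=U-xU'$, $y|\varphi'|=xU'$ and
$y^2\varphi''=R(x,0)U'$. Hence
\begin{equation}\label{Lphi}
\cL\varphi=\theta U'(x)\big(R(x,0)-\rho(x)\big),\qquad
\rho(x):=\frac1\theta\Big(\beta\frac{U(x)}{U'(x)}-rx\Big),
\end{equation}
while $\cL\varphi=-\beta$ for $y>y_0$. For $x\ge1$, \eqref{A} gives
$(U-xU')'\ge U'/(2M)$, so that $U\le C(U-xU')$ on $[0,\infty)$. Also
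$(1+x)U'\le y_0+U$. Therefore, for some $\kappa>0$,
\begin{equation}\label{growth}
y|\varphi'|\le C\varphi,\qquad \varphi\le C(1+y^{-C}),\qquad
\cL\varphi\le\kappa\varphi .
\end{equation}
By It\^o's formula, $e^{-(\beta+\kappa)s}\varphi(Y_s)$ is a supermartingale.
The dual value
$$
v(y,t)=\sup_{\tau\le t}\E\big[e^{-\beta\tau}\varphi(Y_\tau)\big]
$$
thus satisfies $v(y,t)\le v(y,t+\ep)\le e^{\kappa\ep}v(y,t)$. It is convex and
nonincreasing in $y$, and so it is jointly continuous. Write
$\CR_y=\{v>\varphi\}$ and $\ER_y=\{v=\varphi\}$.

We use the following facts about optimal stopping with a continuous reward
whose supremum is integrable (see Peskir-Shiryaev (2006), Chapters I and III).
The first time $\tau^*$ at which $(Y_s,t-s)\in\ER_y$ is optimal. The process
$e^{-\beta s}v(Y_s,t-s)$ is a supermartingale, and a martingale up to
$\tau^*$. In $\CR_y$ we have $\p_tv=\cL v$. This equation has constant
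coefficients in $\log y$, so $v$ is smooth in $\CR_y$ and analytic in $y$.

\begin{thm}\label{th:dual}\sl
Let $t>0$.
\begin{itemize}
\item[(1)] The function $v(\cdot,t)$ is $C^1$, the number
$m(t)=\min\{y:v(y,t)=1\}$ is finite, and $x=-\p_yv(y,t)$ is a decreasing
bijection of $(0,m(t))$ onto $(0,\infty)$. At corresponding points, $V=v+xy$
and $\p_xV=y$. The function $V$ is continuous on $[0,\infty)^2$, with
$V(0,t)=1$, $\p_xV(0+,t)=m(t)$ and $U\le V\le e^{\kappa t}U$.
\item[(2)] This correspondence maps $\CR_y$ onto $\CR_x$. In $\CR_x$ the
function $V$ is smooth and analytic in $x$, $R=y\p_{yy}v>0$, equation
\eqref{HJB} holds, and
\begin{equation}\label{two}
\beta\frac{V}{\p_xV}\le\theta R+rx=\frac{\beta V+\p_tv}{\p_xV}
\le(\beta+\kappa)\frac{V}{\p_xV}.
\end{equation}
\item[(3)] For every admissible $X$ with $X_0=x>0$ and every stopping time
$\tau\le t$,
\begin{equation}\label{mart}
\E\,J(X_\tau,t-\tau)\le J(x,t).
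\end{equation}
There is an optimal pair $(X^*,\tau^*)$ which follows \eqref{pi} and stops on
leaving $\CR_x$. Equality holds in \eqref{mart} if $X=X^*$ and
$\tau\le\tau^*$.
\item[(4)] If $t>t^*$, then
\begin{equation}\label{R0}
R(0+,t)=\frac{\beta}{\theta\,m(t)}.
\end{equation}
\end{itemize}
\end{thm}

Two lemmas are needed for the proof.

\begin{lem}\label{lem:time}\sl
In $\CR_y$,
\begin{equation}\label{vt}
0\le\p_tv\le\kappa\,\E\big[e^{-\beta t}\varphi(Y_t);\ \tau^*=t\big]\le\kappa v.
\end{equation}
Suppose that $t_j\to t>0$, that $y_j$ and $y_j'$ tend to the same limit in
$(0,\infty)$, and that $(y_j',t_j)\in\ER_y$. Then $\tau^*(y_j,t_j)\to0$ almost
surely. If also $(y_j,t_j)\in\CR_y$, then $\p_tv(y_j,t_j)\to0$.
\end{lem}

\pf Use the stopping time $\tau^*\wedge(t-\ep)$ for the horizon $t-\ep$. The
supermartingale property of $e^{-(\beta+\kappa)s}\varphi(Y_s)$ gives
$$
v(y,t)-v(y,t-\ep)\le(1-e^{-\kappa\ep})\,
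\E\big[e^{-\beta\tau^*}\varphi(Y_{\tau^*});\ \tau^*>t-\ep\big],
$$
and \eqref{vt} follows. Since $v$ is nondecreasing in $t$, the segment
$\{y_j'\}\times[0,t_j]$ lies in $\ER_y$. Hence $\tau^*(y_j,t_j)$ is at most the
first time at which $\beta s+\log\xi_s=\log(y_j'/y_j)$. This time tends to
zero, because a Brownian motion with drift takes both signs immediately. The
last assertion follows from \eqref{vt} by dominated convergence. \epf

For $0<\gamma<1$, put
\begin{equation}\label{const}
p=\frac1{1-\gamma},\qquad q=p-1,\qquad k=\frac{\beta}{\theta q},\qquad
\omega=\frac{\theta}{1-\gamma}+r-\frac\beta\gamma .
\end{equation}
Then $\cL y^{-q}=q\omega y^{-q}$, and $\omega$ increases strictly from
$-\infty$ to $\infty$ with $\gamma$. Define
$$
\Phi(\zeta)=\frac{ke^{q\zeta}+qe^{-k\zeta}}{q+k}\quad(\zeta\ge0),\qquad
\Phi(\zeta)=1\quad(\zeta\le0).
$$
This function is $C^1$ and nondecreasing, and
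$\Phi\ge\max\{1,ke^{q\zeta}/(q+k)\}$. It is the value of a stock plus a
perpetual American put (see McKean (1965)), in logarithmic coordinates.

\begin{lem}\label{lem:wave}\sl
Let $\omega>0$, $b>0$ and $w(y,t)=\Phi(\log(b/y)+\omega t)$. Then
$e^{-\beta s}w(Y_s,t-s)$ is a supermartingale, and a martingale until $w=1$.
If $\varphi\le Cy^{-q}$ on $(0,y_0]$, there is $s_0\ge0$ such that
$\varphi(y)\le v(y,t)\le w(y,t+s_0)$ for all $y$ and $t$.
\end{lem}

\pf In the variable $\zeta=\log(b/y)+\omega t$, the equation $\p_tf=\cL f$
becomes
\begin{equation}\label{frame}
\p_tf=\theta\,\p_{\zeta\zeta}f+\theta(k-q)\,\p_\zeta f-\beta f .
\end{equation}
Both $e^{q\zeta}$ and $e^{-k\zeta}$ solve it. Thus $\p_tw-\cL w$ equals $0$
for $\zeta>0$ and $\beta$ for $\zeta<0$, and It\^o's formula gives the first
assertion. The lower bound on $\Phi$ shows that $\varphi\le w(\cdot,s)$ for
all $s\ge s_0$ if $s_0$ is large. Optional stopping finishes the proof. \epf

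\pfof{th:dual} Lemma \ref{lem:wave} applies when $\gamma$ is close to $1$, by
\eqref{growth}. Hence $m(t)<\infty$, and $v=\varphi=1$ for $y\ge m(t)$.

Freezing $\tau^*$ and varying the starting point gives a convex minorant of
$v(\cdot,t)$ that touches it at $y$. So $-\E[\xi_{\tau^*}I(Y_{\tau^*})]$ is a
subgradient at $y$. By Lemma \ref{lem:time}, these subgradients tend to
$-I(y')$ as $y$ tends from either side to a point $y'$ with $(y',t)\in\ER_y$.
Therefore $v(\cdot,t)$ is $C^1$, and
\begin{equation}\label{vy}
-\p_yv=\E\big[\xi_{\tau^*}I(Y_{\tau^*})\big],\qquad y|\p_yv|\le Cv .
\end{equation}
By convexity, $\p_yv$ is jointly continuous.

The nonnegative function $y^2\p_{yy}v$ solves $\p_tf=\cL f$ in $\CR_y$. If it
vanished at a point, the strong maximum principle would make $v(\cdot,t)$
affine on a component of $\{y:v(y,t)>\varphi(y)\}$. At the right endpoint of
that component $v$ is tangent to $\varphi$. Convexity of $\varphi$ would give
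$v\le\varphi$ on the component, which is false. Hence $\p_{yy}v>0$ in $\CR_y$.
As $\varphi$ is strictly convex where $\varphi>1$, the function $v(\cdot,t)$
is strictly convex on $(0,m(t))$. Since $v(0+,t)=\infty$, we obtain the
bijection in (1).

For admissible $X$, the process $\xi X$ is a nonnegative local martingale. The
inequality $U(X)\le\varphi(Y)+XY$ therefore gives $V\le v+xy$ for all $x,y$.
If $x=-\p_yv(y,t)$, then by \eqref{vy} and martingale representation the claim
$I(Y_{\tau^*})$ at time $\tau^*$ is replicated from wealth $x$, and it yields
$v+xy$. Thus $V=\min_y(v+xy)$. This gives $V\le1+m(t)x$ and
$V(x,t+\ep)\le e^{\kappa\ep}V(x,t)$, and (1) follows.

Consider corresponding points. If $v=\varphi$, then $x=I(y)$ and $V=U$. If
$V=U$, then $v=U(x)-xy\le\varphi$. So the continuation regions correspond. In
them $\p_tV=\p_tv$ and $\p_{xx}V=-1/\p_{yy}v$, and (2) follows from
$\p_tv=\cL v$ and \eqref{vt}.

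By the strong Markov property, the replicating wealth is
$X_s^*=-\p_yv(Y_s,t-s)$ for $s\le\tau^*$, and It\^o's formula gives
\eqref{pi}. For any admissible $X$,
$$
e^{-\beta\tau}V(X_\tau,t-\tau)\le e^{-\beta\tau}v(Y_\tau,t-\tau)+y\xi_\tau X_\tau .
$$
If $X=X^*$ and $\tau\le\tau^*$, this is an equality and both terms on the
right are stopped martingales. This proves (3). Finally, let $x\to0$ in
\eqref{two}. Since $(m(t),t)\in\ER_y$, Lemma \ref{lem:time} gives
$\p_tv\to0$, which proves (4). \epf

\noindent{\bf Remark:} If $R(x,0)>\rho(x)$ at some $x>0$, then \eqref{Lphi}
and It\^o's formula give $v(U'(x),t)>\varphi(U'(x))$, and so
$(x,t)\in\CR_x$, for every $t>0$. In particular, $t^*=0$ if $R(\cdot,0)>\rho$
on $(0,\infty)$.

\section{Ordering the optimal portfolios}

\begin{thm}\label{th:order}\sl
Let $\max\{t_1^*,t_2^*\}\le t_0<\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] $R_1(x,t)\ge R_2(x,t)$ for all $x>0$ and $t>t_0$.
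\item[(b)] $V_2(\cdot,t_0)$ is a concave function of $V_1(\cdot,t_0)$, and
$V_1(\cdot,t_0)\le V_2(\cdot,t_0)$.
\end{itemize}
In particular, if $t_1^*=t_2^*=0$, then manager 1 is bolder if and only if
manager 2 is more risk averse and $U_1\le U_2$.
\end{thm}

Define the increasing function $\psi_t$ on $[e^{\beta t},\infty)$ by
$J_2(\cdot,t)=\psi_t(J_1(\cdot,t))$. For $t>t_0$ we have
$\p_x\log\psi_t'(J_1)=1/R_1-1/R_2$. Hence
\begin{equation}\label{sign}
\psi_t''(J_1(x,t))\ \text{ has the sign of }\ R_2(x,t)-R_1(x,t).
\end{equation}
We prove one lemma for each direction of the theorem.

\begin{lem}\label{lem:id}\sl
Let $x>0$, $t>t_0$ and $\bar t=t+\beta^{-1}\log V_2(x,t)$. For
$t\le s\le\bar t$, define $\chi(s)$ by $J_2(\chi(s),s)=J_2(x,t)$. Then
\begin{equation}\label{id}
J_2(x,t)-J_1(x,t)=\theta\int_t^{\bar t}
\big[(R_1-R_2)\,\p_xJ_1\big](\chi(s),s)\,ds .
\end{equation}
\end{lem}

\pf We have $J_i(0,s)=e^{\beta s}$ and $e^{\beta\bar t}=J_2(x,t)$. So $\chi$
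is well defined and continuous, it is positive and smooth on $[t,\bar t)$, and
$\chi(\bar t)=0$. Equation \eqref{HJB} for manager 2 gives
$\chi'=-(\theta R_2+r\chi)$. The same equation for manager 1 then gives
$$
\frac{d}{ds}J_1(\chi(s),s)=\theta(R_1-R_2)\,\p_xJ_1 .
$$
Integrate, and use $J_1(0,\bar t)=J_2(x,t)$. \epf

For $t>t_0$, let $\Gamma$ be the parabolic boundary of
$[0,\infty)\times[t_0,t]$. We order its points by going down the vertical side
from $(0,t)$ to the corner $(0,t_0)$, and then to the right along the
horizontal side.

\begin{lem}\label{lem:sturm}\sl
Let $f=J_2-cJ_1-d$, where $c>0$ and $d\in\mathbb R$. Suppose that
$0<x_1<\dots<x_N$ and that the numbers $f(x_j,t)$ are nonzero and alternate in
sign. Then there are points $P_1<\dots<P_N$ of $\Gamma$ at which $f$ has the
same signs.
\end{lem}

\pf Suppose that $f(x_j,t)>0$. Let $X$ be the optimal wealth of manager 2
started from $(x_j,t)$. Let $\eta$ be the first time at which $(X_s,t-s)$
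belongs to $\Gamma\cup\{f=0\}$. Since $t_0\ge t_2^*$, he does not stop before
$\eta$. By \eqref{mart}, with equality for $J_2$,
$$
\E f(X_\eta,t-\eta)\ge f(x_j,t)>0 .
$$
So some continuous sample path runs from $(x_j,t)$ to a first point
$P_j\in\Gamma$, with $f>0$ along the whole path. If $f(x_j,t)<0$, the optimal
wealth of manager 1 gives in the same way a path along which $f<0$.

Paths $j$ and $j+1$ carry opposite signs and cannot meet. Path $j$ therefore
stays strictly to the left of path $j+1$ while both are defined. Either path
$j$ reaches $x=0$ before path $j+1$ ends, or both end on the horizontal side
in their original order. In both cases $P_j<P_{j+1}$. \epf

\pfof{th:order} Assume (a). For $t>t_0$, the function $\psi_t$ is concave by
\eqref{sign}, and $V_1\le V_2$ by \eqref{id}. Letting $t\downarrow t_0$ gives
(b).

Assume (b) and fix $t>t_0$. The function $\psi_{t_0}(u)-u$ is concave and
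nonnegative on a half-line, so it is nondecreasing. On the vertical side
$J_2-J_1=0$. Thus $J_2-J_1$ is nondecreasing along $\Gamma$. By Lemma
\ref{lem:sturm} with $N=2$ and $c=1$, it is nondecreasing in $x$ at horizon
$t$. Every chord of $\psi_t$ therefore has slope at least $1$.

Suppose that $\psi_t$ is not concave. Lowering a suitable chord slightly, we
find $c\ge1$ and $d$ such that $f(\cdot,t)$ takes the signs $+,-,+$ in this
order. By Lemma \ref{lem:sturm}, $f$ takes these signs at points
$P_1<P_2<P_3$ of $\Gamma$. On the vertical side $f(0,s)=(1-c)e^{\beta s}-d$ is
nondecreasing in the order of $\Gamma$. If $P_1$ lies on that side, then $f>0$
from $P_1$ to the corner, and we may replace $P_1$ by the corner. So the signs
$+,-,+$ occur on the horizontal side, contrary to the concavity of
$\psi_{t_0}$. Hence $\psi_t$ is concave, and \eqref{sign} gives (a). \epf

\begin{cor}\label{cor}\sl
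If $t_1^*,t_2^*<\infty$ and one manager is bolder than the other, then
$U_2/U_1$ is bounded between two positive constants.
\end{cor}

\pf Let manager 1 be the bolder. A concave function grows at most linearly, so
(b) gives $V_1\le V_2\le CV_1$ at horizon $t_0$. Now use
$U_i\le V_i(\cdot,t_0)\le CU_i$. \epf

\section{The reversal near zero wealth}

With discounting, a concave transformation of $U$ also changes the manager's
preferences between sure payments at different dates. To separate the two
effects, the next theorem allows different discount rates.

\begin{thm}\label{th:rev}\sl
Let the discount rates satisfy $\beta_2=\alpha\beta_1$. Suppose either that
$\alpha=1$ and $U_2<U_1$ on $(0,\infty)$, or that $0<\alpha<1$ and
$U_2\le U_1^\alpha$. Then
$$
R_2(0+,t)>R_1(0+,t)\qquad\text{for every }t>\max\{t_1^*,t_2^*\}.
$$
\end{thm}

\pf Put $J_i=e^{\beta_it}V_i$ and $D=J_1^\alpha-J_2$. For the optimal pair
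$(X,\tau)$ of manager 2, Jensen's inequality gives
$$
V_2=\E\big[e^{-\beta_2\tau}U_2(X_\tau)\big]
\le\E\big[(e^{-\beta_1\tau}U_1(X_\tau))^\alpha\big]\le V_1^\alpha .
$$
Thus $D\ge0$, and $D(0,t)=0$. If $\alpha=1$ and $x>0$, the first inequality is
strict, because $\E[\xi_\tau X_\tau]=x$.

Let $\mathcal A=\theta R_2^2\,\p_{xx}+(2\theta R_2+rx)\,\p_x$. For $x>0$ and
$t>\max\{t_1^*,t_2^*\}$, equation \eqref{HJB} gives
$$
(\p_t-\mathcal A)J_2=0,\qquad
(\p_t-\mathcal A)J_1=\theta\,\frac{(R_1-R_2)^2}{R_1}\,\p_xJ_1\ge0 .
$$
Consequently
$$
(\p_t-\mathcal A)D\ge\alpha(1-\alpha)\,\theta R_2^2J_1^{\alpha-2}(\p_xJ_1)^2\ge0 .
$$
For $\alpha<1$ the last inequality is strict, which excludes an interior zero
of $D$. So $D>0$ in this region in both cases.

By \eqref{two}, $R_2$ is bounded above and away from zero near $(0,t)$. Thus
$\p_t-\mathcal A$ is uniformly parabolic there, with bounded coefficients.
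Hopf's boundary point lemma (see Protter-Weinberger (1967), Chapter 3) gives
$\p_xD(0+,t)>0$, that is, $\alpha m_1(t)>m_2(t)$. The conclusion follows from
\eqref{R0}. \epf

\noindent{\bf Remark:} If $U_2=U_1^\alpha$ and $\beta_2=\alpha\beta_1$ with
$\alpha<1$, the managers rank all sure pairs of date and wealth identically.
Manager 2 is then more risk averse in the sense of Kihlstrom-Mirman (1974).
Theorem \ref{th:rev} covers this case, so the reversal is not explained by a
difference in time preference.

\medskip
From now on the discount rate is again common.

\begin{thm}\label{th:cross}\sl
Suppose that $t_1^*=t_2^*=0$, that manager 2 is more risk averse, that
$U_2<U_1$ on $(0,\infty)$, and that $U_2/U_1\to0$ at infinity. Then for every
$t>0$ there is $\hat x(t)\in(0,\infty)$ such that
\begin{equation}\label{single}
R_2(x,t)>R_1(x,t)\ \text{ for }0<x<\hat x(t),\qquad
R_2(x,t)<R_1(x,t)\ \text{ for }x>\hat x(t).
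\end{equation}
\end{thm}

\pf Take $t_0=0$ and $f$ as in Lemma \ref{lem:sturm}. The signs $-,+,-,+$
cannot occur at points $P_1<\dots<P_4$ of $\Gamma$. Indeed, concavity of
$\psi_0$ excludes $+,-,+$ on the horizontal side, so $P_1$ and $P_2$ would lie
on the vertical side. There $f$ is monotone, so it would be positive from $P_2$
to the corner. The corner, $P_3$ and $P_4$ would then give $+,-,+$.

Put $\Delta=R_2-R_1$. We claim that
\begin{equation}\label{nopm}
\text{there are no }x'<x''\text{ with }\Delta(x',t)<0<\Delta(x'',t).
\end{equation}
Otherwise $\psi_t''(u')<0<\psi_t''(u'')$ for some $u'<u''$, and $\psi_t'$
attains its minimum over $[u',u'']$ at an interior point $u_*$. The graph of
$\psi_t$ is strictly below its tangent line at $u_*$ when $u=u'$, and strictly
above it when $u=u''$. Rotate this line about the point of tangency so that its
slope increases slightly. The difference between $\psi_t$ and the new line
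takes the signs $-,+,-,+$. By Lemma \ref{lem:sturm}, this contradicts the
first paragraph.

By Theorem \ref{th:rev}, $\Delta(\cdot,t)>0$ near zero. It is negative
somewhere, since otherwise $\psi_t$ would be convex and increasing, and
$V_2/V_1$ could not tend to zero as $x\to\infty$. By \eqref{nopm}, there is
$\hat x(t)\in(0,\infty)$ with $\Delta\ge0$ to its left and $\Delta\le0$ to its
right. The zeros of $\Delta(\cdot,t)$ are isolated, by analyticity.

It remains to exclude a zero $x_0\ne\hat x(t)$. Differentiating \eqref{HJB}
gives Black's equation $\p_tR=\theta R^2\p_{xx}R+rx\,\p_xR-rR$, and hence
$$
\p_t\Delta=\theta R_2^2\,\p_{xx}\Delta+rx\,\p_x\Delta
+\big(\theta(R_1+R_2)\,\p_{xx}R_1-r\big)\Delta .
$$
Choose $x_1$ strictly between $x_0$ and $\hat x(t)$ with $\Delta(x_1,t)\ne0$.
The sign at $x_1$ persists at nearby horizons. By \eqref{nopm}, $\Delta$ is
then either nonnegative or nonpositive throughout a neighbourhood of
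$(x_0,t)$. The strong maximum principle makes $\Delta(\cdot,t)$ vanish near
$x_0$, a contradiction. \epf

\section{The portfolios at long horizons}

The behaviour as $t\to\infty$ depends on the sign of the constant $\omega$ in
\eqref{const}.

\subsection{Growth outweighs discounting}

Suppose that
\begin{equation}\label{tail}
U(x)\sim Ax^\gamma\ \text{ as }x\to\infty,\qquad A>0,\quad0<\gamma<1,\quad\omega>0 .
\end{equation}
Define a constant $b$ and a wealth scale $\ell(t)$ by
\begin{equation}\label{ell}
b^q=\frac{q+k}{qk}(A\gamma)^p,\qquad \ell(t)=b^{-1}e^{-\omega t}.
\end{equation}

\begin{thm}\label{th:longcross}\sl
Let both utilities satisfy \eqref{tail}, with $\gamma_2<\gamma_1$. Then
$t_1^*,t_2^*<\infty$. For all sufficiently large $t$ there is $\hat x(t)$
satisfying \eqref{single}, and
\begin{equation}\label{xhat}
\lim_{t\to\infty}\frac{\hat x(t)}{\ell_2(t)}
=z_*:=\frac{\beta}{\theta(q_1-q_2)}
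\Big(\frac{q_1+k_2}{q_1-q_2}\Big)^{\frac{1-k_2}{q_2+k_2}} .
\end{equation}
\end{thm}

The proof rests on a description of one manager's portfolio on the scale
$\ell(t)$. For $\zeta>0$ put
\begin{equation}\label{profile}
\Xi(\zeta)=e^\zeta\Phi'(\zeta)=\frac{qk}{q+k}\big(e^{p\zeta}-e^{(1-k)\zeta}\big),
\qquad
\Psi(\Xi(\zeta))=\frac{\Xi'(\zeta)}{\Xi(\zeta)}=p+\frac{q+k}{e^{(q+k)\zeta}-1}.
\end{equation}
This defines $\Psi$ on $(0,\infty)$, with $\Psi'<0$ and $\Psi(0+)=\infty$. As
$z\to\infty$, we have $\Psi(z)\to p$ and $z\Psi'(z)\to0$.

\begin{lem}\label{lem:layer}\sl
Under \eqref{tail}, $t^*<\infty$. The function
$G(z,t)=R(z\ell(t),t)/(z\ell(t))$ satisfies, for each $z_0>0$,
\begin{equation}\label{conv}
\lim_{t\to\infty}\ \sup_{z\ge z_0}
\big(|G(z,t)-\Psi(z)|+z|\p_zG(z,t)-\Psi'(z)|\big)=0 .
\end{equation}
Moreover, there is $C$ such that, for all large $t$ and all $x>0$,
\begin{equation}\label{near}
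C^{-1}\ell(t)-Cx\le R(x,t)\le C(\ell(t)+x).
\end{equation}
\end{lem}

\pf Take $w$ as in Lemma \ref{lem:wave}, with $b$ from \eqref{ell}. By
\eqref{tail}, $\varphi(y)\sim(A\gamma)^py^{-q}/q\sim w(y,0)$ as $y\to0$. So
for each $\ep\in(0,1)$ there is $C_\ep$ with
$$
|\varphi-w(\cdot,0)|\le\ep\,w(\cdot,0)+C_\ep .
$$
Stopping when $w(Y_s,t-s)$ first equals $1$, or else at maturity, gives
$v\ge(1-\ep)w-C_\ep e^{-\beta t}$. In the other direction, with $s_0$ from
Lemma \ref{lem:wave}, we have
$\varphi\le(1+\ep)w(\cdot,s)+C_\ep\mathbf 1_{\{s<s_0\}}$ for all $s\ge0$.
Hence $v\le(1+\ep)w+C_\ep e^{-\beta(t-s_0)}$. Since $w\ge1$,
\begin{equation}\label{ratio}
v(y,t)/w(y,t)\to1\quad\text{uniformly in }y\text{ as }t\to\infty .
\end{equation}
On $(0,y_0]$ we have $\varphi\le Ce^{-q\omega t}w$. So $v>\varphi$ there for
large $t$, which proves $t^*<\infty$.

Write $v=f(\zeta,t)$ with $\zeta=-\log(y\ell(t))$, and fix $\delta>0$. By the
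preceding paragraph and $\Phi(\delta)>1$, the set $\{\zeta\ge\delta\}$ lies in
$\CR_y$ for large $t$. There $f-\Phi$ solves \eqref{frame}, and it is
$o(e^{q\zeta})$ uniformly in $\zeta$ as $t\to\infty$. Interior parabolic
estimates give the same bound for its first three $\zeta$-derivatives on
$\{\zeta\ge2\delta\}$. The scaled wealth is $z=x/\ell=e^\zeta\p_\zeta f$, and
$R/\ell=\p_\zeta z$. Therefore, uniformly on $\{\zeta\ge2\delta\}$,
$$
\p_\zeta^jz=\Xi^{(j)}(\zeta)+o(e^{p\zeta})\quad(j=0,1,2),\qquad
G=\frac{\p_\zeta z}{z},\qquad
z\,\p_zG=\frac{\p_{\zeta\zeta}z}{\p_\zeta z}-\frac{\p_\zeta z}{z}.
$$
On this set $\Xi$ and $\Xi'$ are bounded below by a positive multiple of
$e^{p\zeta}$. Hence $z/\Xi\to1$, $G-\Psi(\Xi)\to0$ and
$z\p_zG-\Xi\Psi'(\Xi)\to0$ uniformly. Both $\Psi(z)$ and $z\Psi'(z)$ are
uniformly continuous in $\log z$ away from $z=0$. Choosing $\delta$ with
$\Xi(2\delta)<z_0$ proves \eqref{conv}.

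Lemma \ref{lem:wave} gives $\p_xV\le m(t)\le e^{\omega s_0}/\ell(t)$. With
\eqref{two} and $V\ge1$, this is the lower bound in \eqref{near}. The upper
bound for $x\ge\ell$ follows from \eqref{conv}. By \eqref{two} it gives
$V/\p_xV\le C\ell$ at $x=\ell$. This ratio increases with $x$, so \eqref{two}
yields $R\le C\ell$ for $x\le\ell$. \epf

\pfof{th:longcross} Since $\omega_1>\omega_2$, we have $\ell_1/\ell_2\to0$.
Write $x=z\ell_2(t)$. By \eqref{near}, for $z\le z_0$,
$$
R_2-R_1\ge(C^{-1}-2Cz_0)\,\ell_2-C\ell_1 .
$$
Fix $z_0<z_*$ so small that the right-hand side is positive for large $t$. On
$[z_0,\infty)$, \eqref{conv} gives
$$
\frac{R_2-R_1}{x}=G_2(z,t)-G_1(z\ell_2/\ell_1,t)\longrightarrow\Psi_2(z)-p_1
$$
uniformly, together with the first $z$-derivative. The limit has a negative
derivative and tends to $p_2-p_1<0$. By \eqref{profile}, it vanishes exactly
when $e^{(q_2+k_2)\zeta}=(q_1+k_2)/(q_1-q_2)$, that is, at $z=z_*$. Hence for
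large $t$ the difference $R_2-R_1$ has exactly one zero, and \eqref{xhat}
holds. \epf

\noindent{\bf Remark:} At fixed $x$, \eqref{conv} gives $R(x,t)\to
x/(1-\gamma)$. This is the turnpike property, known for problems without
stopping (see Cox-Huang (1992) and Bian-Zheng (2015)). The reversal takes
place in a boundary layer which that limit does not detect.

\subsection{Discounting outweighs growth}

In the opposite regime the reversal is not confined to small wealth.

\begin{thm}\label{th:full}\sl
Suppose that manager 2 is more risk averse and $U_2'(0)<U_1'(0)$. Suppose also
that $U_1(x)=O(x^\gamma)$ as $x\to\infty$, for some $\gamma\in(0,1)$ with
$\omega<0$. If manager 2 continues at wealth $x_0$ for some horizon, then both
managers continue at $x_0$ for all large $t$, and
$$
\lim_{t\to\infty}R_2(x_0,t)>\lim_{t\to\infty}R_1(x_0,t).
$$
\end{thm}

\pf Write $U_2=\psi(U_1)$ with $\psi$ concave, $\psi(1)=1$ and $\psi'(1)<1$.
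Extend $\psi$ to $[0,1]$ by its tangent line at $1$. Then $\psi(0)>0$, so
$\psi(u)/u$ is strictly decreasing. In particular
$e^{-\beta\tau}\psi(u)\le\psi(e^{-\beta\tau}u)$, and Jensen's inequality gives
\begin{equation}\label{jensen}
V_2\le\psi(V_1).
\end{equation}
So manager 2 stops wherever manager 1 does. This proves the first assertion.

We have $\varphi_2\le\varphi_1\le1+Cy^{-q}$ and $\cL(1+Cy^{-q})<0$. Thus
$v_i$ increases, as $t\to\infty$, to a convex limit $\bar v_i\le1+Cy^{-q}$.
The functions $V_i$ increase to its concave conjugate $\bar V_i$, which is
continuous at $0$ by this bound. By \eqref{vt},
$$
0\le\p_tv_i\le C\big(e^{-\beta t}+e^{q\omega t}y^{-q}\big)\longrightarrow0 .
$$
Hence $\cL\bar v_i=0$ on $\{\bar v_i>\varphi_i\}$. Also
$\E[e^{-\beta s}\bar v_i(Y_s)]\le\bar v_i(y)$, so $\cL\bar v_i\le0$ on
$(0,\infty)$ in the sense of distributions. Together with convexity, this
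makes $\bar v_i'$ locally Lipschitz.

A kink of $\bar V_i$ at $x>0$ would give $\bar v_i=\bar V_i(x)-xy$ on an
interval. Such a function neither equals $\varphi_i$ nor solves $\cL f=0$ on
any interval. So $\bar V_i$ is $C^1$ on $(0,\infty)$, and
$\p_xV_i\to\bar V_i'>0$. By \eqref{two},
$$
\theta R_i(x_0,t)+rx_0\longrightarrow\beta\,\bar V_i(x_0)/\bar V_i'(x_0).
$$
It remains to show that $H=\bar V_2/\bar V_1$ satisfies $H'(x_0)<0$.

Let $\underline x$ be the largest point of $[0,x_0)$ at which $\bar V_1=U_1$.
The limit of \eqref{jensen} is an equality at $\underline x$. Since
$\psi(u)/u$ is strictly decreasing,
\begin{equation}\label{H}
H(x)<H(\underline x)\qquad\text{for }x>\underline x .
\end{equation}
Suppose that $H'(x_0)\ge0$. Then the minimum $c$ of $H$ over
$[\underline x,x_0]$ is attained at a point $x_1>\underline x$ with
$H'(x_1)=0$. The functions $\bar V_2/c$ and $\bar V_1$ have the same value and
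the same slope $y_1$ at $x_1$. The difference of their conjugates,
$D(y)=\bar v_2(cy)/c-\bar v_1(y)$, therefore satisfies $D(y_1)=D'(y_1)=0$.

On the interval $\{\bar V_1'(x):\underline x<x\le x_1\}$ we have
$\bar v_1>\varphi_1$, since equality would give $x=I_1(y)$ and
$\bar V_1(x)=U_1(x)$. As $\cL$ commutes with dilations, $\cL D\le0$ there. In
the variable $\log y$, the operator $\cL$ has constant coefficients and real
characteristic roots, so variation of constants gives $D\le0$. For
$\underline x<x\le x_1$ and $y=\bar V_1'(x)$, it follows that
$$
\bar V_2(x)/c\le\bar v_2(cy)/c+xy\le\bar v_1(y)+xy=\bar V_1(x).
$$
Letting $x\downarrow\underline x$ gives $H(\underline x)\le c$, which
contradicts \eqref{H}. \epf

\noindent{\bf Remark:} For an example, take $U_1=1+\lambda\log(1+x)$ with
$\lambda>\beta/\theta$, and $U_2=U_1^\alpha$ with $\alpha<1$ close to $1$. The
hypotheses hold with any small $\gamma$. Moreover $R_2(x,0)>\rho_2(x)$ for
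small $x$, so manager 2 does invest.

\section{The original problem with power utility}

Let $U(x)=(1+x/K)^\gamma$, with $K>0$ and $0<\gamma<1$. Then
\begin{equation}\label{hara}
R(x,0)=p(x+K),\qquad \theta\big(R(x,0)-\rho(x)\big)=\omega(x+K)-rK .
\end{equation}
If $\omega\le0$, then $\cL\varphi\le0$ and the manager stops at once. If
$\omega>0$, then $t^*<\infty$ by Lemma \ref{lem:layer}, and $t^*=0$ when
$\omega\ge r$. For $\beta=r$ we have
$\gamma(\omega-r)=\frac{a^2\gamma}{2(1-\gamma)}-r$, so the free boundary regime
of Jian-Li-Yi (2014) is $0<\omega<r$. Their dual problem is derived under the
assumption that $V=U$ near $x=0$. This fails for $t>t^*$, which is why we have
worked on the whole half-line $y>0$.

\begin{thm}\label{th:power}\sl
Let $U_i(x)=(1+x/K_i)^{\gamma_i}$, with $\omega_1,\omega_2>0$.
\begin{itemize}
\item[(1)] Manager 1 is bolder than manager 2 if and only if
$\gamma_1=\gamma_2$ and $K_1\ge K_2$.
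\item[(2)] Let $K_1=K_2$ and $\gamma_2<\gamma_1$. Then
$t_1^*\le t_2^*<\infty$, and $R_2(0+,t)>R_1(0+,t)$ for every $t>t_2^*$. The
single crossing \eqref{single} holds for all large $t$, with the asymptotics
\eqref{xhat}. If $\omega_2\ge r$, it holds for every $t>0$.
\end{itemize}
\end{thm}

The sufficiency in (1) has to cover horizons below $t^*$, where Theorem
\ref{th:order} does not apply. It follows from two lemmas about a single
manager with $\omega>0$. The first extends the description of the free
boundary in Jian-Li-Yi (2014) to all horizons. The second is a counterpart,
with stopping, of a monotonicity property in Borell (2007). Put
$g_0=(rK/\omega-K)^+$ and $h_0=U'(g_0)$.

\begin{lem}\label{lem:fb}\sl
There is a continuous nondecreasing function $h$ on $[0,\infty)$, with
$h(0)=h_0$, such that $\CR_y=\{(y,t):t>0,\ y<h(t)\}$.
\end{lem}

\pf By \eqref{Lphi} and \eqref{hara}, $\cL\varphi>0$ on $(0,h_0)$ and
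$\cL\varphi<0$ almost everywhere on $(h_0,\infty)$. For $t>0$ let
$h(t)=\min\{y:(y,t)\in\ER_y\}$, which lies in $[h_0,m(t)]$. If $y>h(t)$, then
$Y\ge h(t)$ up to $\tau^*$, as in the proof of Lemma \ref{lem:time}. It\^o's
formula then gives $v(y,t)=\varphi(y)$.

The function $h$ is nondecreasing because $v$ is nondecreasing in $t$. It is
left continuous because $\ER_y$ is closed. Suppose that $h(t+)>h(t)$ for some
$t\ge0$. On the interval $(h(t),h(t+))$ we have $\cL v(\cdot,s)=\p_tv\ge0$ for
$s>t$, and $v(\cdot,s)\to\varphi$ as $s\downarrow t$. Thus $\cL\varphi\ge0$
there in the sense of distributions, a contradiction. \epf

\begin{lem}\label{lem:prop}\sl
For each $t>0$, the ratio $R(x,t)/x$ is nonincreasing in $x$ on the
continuation region.
\end{lem}

\pf We first find the limit of $R$ along an optimal path as
$s\uparrow\tau^*$. Write $Z=I(Y_{\tau^*})$ for the final wealth.

If $\tau^*<t$, then $Z\le g_0$, and $\p_tv\to0$ by Lemmas \ref{lem:time} and
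\ref{lem:fb}. By \eqref{two}, $R$ tends to $\rho(Z)$ if $Z>0$, and to a
positive number if $Z=0$. If $\tau^*=t$, then almost surely $Y_t<h_0$. Near
such a point $v$ is smooth up to horizon zero, so $R\to p(Z+K)$, with
$Z>g_0$. By \eqref{hara}, whenever $Z>0$ the limit is
$$
\hat R(Z),\qquad\text{where }\hat R(x)=\max\{\rho(x),\,p(x+K)\}.
$$
Both functions in this maximum are affine and positive at zero. Hence
$\hat R(x)/x$ is decreasing.

For $c>0$ let $f=y^2\p_{yy}v+cy\,\p_yv=y(R-cx)$. This function solves
$\p_tf=\cL f$ in $\CR_y$, and $|f|\le Cv$ by \eqref{two} and \eqref{vy}. So
$e^{-\beta s}f(Y_s,t-s)$, extended to $s=\tau^*$ by its limit, is a
martingale.

If the lemma fails, there are $c$ and $y'<y''<h(t)$ with
$f(y',t)>0>f(y'',t)$. Stop the martingale at its first zero, as in Lemma
\ref{lem:sturm}. We obtain a path from $y'$ along which $f>0$ and a path from
$y''$ along which $f<0$, the final limits included. The first path stays below
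the second while both are in $\CR_y$, so it ends no earlier. Since $h$ is
nondecreasing, their final wealths satisfy $Z'\ge Z''$. The negative limit
forces $Z''>0$, and then
$$
\hat R(Z'')/Z''<c<\hat R(Z')/Z' .
$$
This contradicts the monotonicity of $\hat R(x)/x$. \epf

\pfof{th:power} (1) Both critical horizons are finite. If manager 1 is bolder,
then $\gamma_1=\gamma_2$ by Corollary \ref{cor}. When the exponents are equal,
let $V$ and $R$ refer to the salary $K=1$. Scaling gives
$$
V_i(x,t)=V(x/K_i,t),\qquad \frac{R_i(x,t)}{x}=\frac{R(x/K_i,t)}{x/K_i}.
$$
The inequality $V_1\le V_2$ in Theorem \ref{th:order} forces $K_1\ge K_2$.
Conversely, if $K_1\ge K_2$, Lemma \ref{lem:prop} gives $R_1\ge R_2$ wherever
both managers continue.

(2) Here $U_2=U_1^{\gamma_2/\gamma_1}$. The proof of \eqref{jensen} did not
use the growth hypothesis of Theorem \ref{th:full}, so $t_1^*\le t_2^*$. The
other assertions follow from Theorems \ref{th:rev}, \ref{th:longcross} and
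\ref{th:cross}. \epf

For example, take $\beta=r=\theta$, $\gamma_1=2/3$, $\gamma_2=1/2$ and a
common salary $K$. For manager 2 we have $q_2=k_2=1$, $\omega_2=r$ and
$b_2=1/(2K)$, and the wave of Lemma \ref{lem:wave} is the exact dual value.
Thus $R_2=2(x+Ke^{-rt})$. The portfolios cross exactly once at every horizon,
and $\hat x(t)\sim2Ke^{-rt}$.

\medskip
\noindent{\bf Financial meanings:} By \eqref{HJB}, the size of the risky
position is determined by the rate $\p_tJ/\p_xJ$ at which the manager would
exchange wealth for time. Near zero wealth, the cost of continuing is the delay
of the salary. The manager who values extra wealth less, relative to that
salary, takes the larger position. At a stopping boundary with positive wealth
the position is $\Sigma^{-1}\mu\,\rho(x)$. This involves the ratio $U/U'$,
which is the fear of ruin of Aumann-Kurz (1977), and does not involve $U''$.
A large position held by a manager close to ruin is therefore not evidence of
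low risk aversion.

\section{Concluding remark}

The right to stop changes which preferences rank portfolios. For power
utilities in the investing range, the salary ranks them and the exponent never
does. For general utilities with no early stopping at positive wealth, the
Arrow--Pratt order must be supplemented by $U_1/U_1(0)\le U_2/U_2(0)$.

Two questions are not settled here. For power utilities with a common salary
and $0<\omega_2<r$, we have proved the reversal for every $t>t_2^*$, but
uniqueness of the crossing only for large $t$. For general utilities with a
positive critical horizon, Theorem \ref{th:order} is stated in terms of the
value functions, and we have no equivalent condition on the utilities alone.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Angenent, S. (1988). The zero set of a solution of a parabolic equation.
\emph{J. Reine Angew. Math.} 390, 79--96.
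\item Aumann, R.J., Kurz, M. (1977). Power and taxes. \emph{Econometrica} 45,
1137--1161.
\item B\"auerle, N., Popp, A. (2018). Risk-sensitive stopping problems for
continuous-time Markov chains. \emph{Stochastics} 90; arXiv:1610.05922.
\item Bian, B., Zheng, H. (2015). Turnpike property and convergence rate for an
investment model with general utility functions. \emph{J. Econom. Dynam.
Control} 51, 28--49.
\item Borell, C. (2007). Monotonicity properties of optimal investment
strategies for log-Brownian asset prices. \emph{Math. Finance} 17, 143--153.
\item Choi, K.J., Koo, H.K., Kwak, D.Y. (2004). Optimal stopping of active
portfolio management. \emph{Ann. Econ. Finance} 5, 93--126.
\item Cox, J.C., Huang, C.-F. (1992). A continuous-time portfolio turnpike
theorem. \emph{J. Econom. Dynam. Control} 16, 491--507.
\item Evans, S.N., Williams, R.J. (1999). Transition operators of diffusions
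reduce zero-crossing. \emph{Trans. Amer. Math. Soc.} 351, 1377--1389.
\item Guan, C., Li, X., Xu, Z.Q., Yi, F. (2017). A stochastic control problem
and related free boundaries in finance. \emph{Math. Control Relat. Fields} 7,
563--584; see also arXiv:1507.00934.
\item Jian, X., Li, X., Yi, F. (2014). Optimal investment with stopping in
finite horizon. arXiv:1406.6940.
\item K\"allblad, S., Zariphopoulou, T. (2017). On the Black's equation for the
risk tolerance function. arXiv:1705.07472.
\item Karatzas, I., Wang, H. (2000). Utility maximization with discretionary
stopping. \emph{SIAM J. Control Optim.} 39, 306--329.
\item Kihlstrom, R.E., Mirman, L.J. (1974). Risk aversion with many
commodities. \emph{J. Econom. Theory} 8, 361--388.
\item Ma, J., Xing, J., Zheng, H. (2019). Global closed-form approximation of
free boundary for optimal investment stopping problems. \emph{SIAM J. Control
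Optim.} 57; arXiv:1810.09397.
\item Matano, H. (1982). Nonincrease of the lap-number of a solution for a
one-dimensional semilinear parabolic equation. \emph{J. Fac. Sci. Univ. Tokyo
Sect. IA Math.} 29, 401--441.
\item McKean, H.P. (1965). Appendix: A free boundary problem for the heat
equation arising from a problem in mathematical economics. \emph{Indust.
Management Rev.} 6, 32--39.
\item Peskir, G., Shiryaev, A. (2006). \emph{Optimal Stopping and Free-Boundary
Problems}. Birkh\"auser.
\item Pratt, J.W. (1964). Risk aversion in the small and in the large.
\emph{Econometrica} 32, 122--136.
\item Presman, E., Sethi, S. (1991). Risk-aversion behavior in
consumption/investment problems. \emph{Math. Finance} 1, 100--124.
\item Protter, M.H., Weinberger, H.F. (1967). \emph{Maximum Principles in
Differential Equations}. Prentice-Hall.
\item Xia, J. (2011). Risk aversion and portfolio selection in a
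continuous-time model. \emph{SIAM J. Control Optim.} 49, 1916--1937;
arXiv:0805.0618.
\end{list}

\end{document}
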